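# Critical Angles for Global Sparsity in Dictionary Based Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rambhatla, Li and Haupt showed that convex demixing separates an $n\times m$ matrix of rank $r$ from a dictionary sparse component with up to $(1-\mu)^2m/(2r)$ non-zeros, where $\mu$ is the cosine of the angle between the two components. We determine how far this bound can be raised without randomness. For convex demixing the limit is $(1-\mu^2)^2m/(\mu^2r)$ when $\mu\le1/\sqrt2$, and no even convex penalty on the sparse part improves it. The problem itself behaves differently. For a frame of condition ratio $\kappa$, identifiability changes abruptly at $\mu=1/\sqrt{1+\kappa}$ and at $\mu=1/\sqrt2$. Below the first value, the limit on global sparsity is of order $nm/r^2$. In each of the three regimes we construct indistinguishable decompositions, and we match them up to constants with one semidefinite program of polynomial size.

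## 1. Introduction

A deterministic recovery guarantee raises the question of which of its restrictions belong to the proof, which to the method, and which to the problem. We study this question for the model
$$Y=X+RA. \tag{1}$$
Here $X\in\mathbb R^{n\times m}$ has rank $r$, the dictionary $R\in\mathbb R^{n\times d}$ is known and has unit-norm columns $R_i$, and $A\in\mathbb R^{d\times m}$ has at most $s$ non-zeros in total.

The case $R=I$ is Robust PCA [4, 5]. Its deterministic theory limits the number of errors in every row and column. For instance, the condition of Hsu, Kakade and Zhang [6] forces fewer than $m/r$ errors per row. Mardani, Mateos and Giannakis [3] treat overcomplete dictionaries, also under row and column limits. Sharp thresholds are known when the components are randomly rotated relative to each other [7].

The closest work is that of Rambhatla, Li and Haupt [1] and its journal version [2]. They replace the row limits by a *global* budget $s\le(1-\mu)^2m/(2r)$, and [1] proposes a randomized analysis as the way to exceed it. We keep their deterministic setting and their incoherence parameters, and make three contributions.

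1. We construct distinct decompositions of the same data matrix, which limit every method.
2. We match these limits with a semidefinite program when $R$ is thin. When $R$ is fat, we match the small-$\mu$ limit with a uniqueness theorem.
3. We find the limit of convex demixing, including its constant. It can be far below the limit of the problem.

We borrow two ideas. The semidefinite program follows the sum-of-squares method of turning a uniqueness proof into an algorithm [8, 9]. Chen, Koehler, Moitra and Yau [10] used this method, with a spectral constraint on the corrupted set, to reach breakdown point $1/2$ in regression, and they also proved a lower bound for convex losses. Their subspace is known, whereas ours depends on the unknown $X$; Lemma 6 handles this difference. Our bound against all convex penalties is in the spirit of the optimality results for the $\ell_1$ norm of Traonmilin, Gribonval and Vaiter [11].

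Section 2 sets up the problem, and Section 3 states and proves the results. Section 4 evaluates the bounds, and Section 5 lists what remains open.

## 2. Problem Formulation

The program analyzed in [1] is
$$\min_{X,A}\ \|X\|_*+\lambda\|A\|_1\quad\text{s.t.}\quad Y=X+RA. \tag{2}$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $'$ for transposition, and $\circ$ for the entrywise product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The integer $k\le s$ bounds the number of non-zeros in each column of $A$, so $k=s$ imposes nothing.

In the *thin* case $d\le n$, the dictionary is a frame:
$$F_L\|x\|^2\le\|Rx\|^2\le F_U\|x\|^2\quad\text{for all }x,\qquad F_L>0. \tag{3}$$
In the *fat* case $d>n$, we require (3) only for $2k$-sparse $x$, with $F_L=1-\delta$ and $F_U=1+\delta$. This is the restricted isometry property (RIP) of order $2k$. In both cases let $\kappa=F_U/F_L$. Since the columns have unit norm, $1/\kappa\le F_L\le1\le F_U\le\kappa$.

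Let $X=U\Sigma V'$ be a compact singular value decomposition, with projectors $P_U=UU'$ and $P_V=VV'$. The projection onto the tangent space $\Phi$ at $X$ is
$$\mathcal P_\Phi(Z)=Z-(I-P_U)Z(I-P_V).$$
For unit vectors $x$ and $y$ this gives
$$\|\mathcal P_\Phi(xy')\|^2=1-(1-\|P_Ux\|^2)(1-\|P_Vy\|^2)\le\|P_Ux\|^2+\|P_Vy\|^2. \tag{4}$$
Let $\Omega$ be the space of matrices supported within the support of $A$.

**Definition D.1.** Fix integers $1\le k\le s$ and numbers $\mu\in[0,1)$ and $\gamma_U,\gamma_V\in(0,1]$. A pair $(X,A)$ is *admissible* if $A$ has at most $s$ non-zeros, at most $k$ in each column, and
$$\max_i\|P_UR_i\|^2\le\gamma_U,\qquad\max_j\|P_Ve_j\|^2\le\gamma_V,\qquad\|\mathcal P_\Phi(RH)\|\le\mu\|RH\|\ \text{ for all }H\in\Omega.$$

These are the parameters of [1], where $\gamma_U$ is called $\gamma_{UR}$. Bounds quoted in terms of $m/r$ or $nm/r^2$ refer to the incoherent scaling $\gamma_U\approx r/n$, $\gamma_V\approx r/m$. We ask when $Y$ determines the admissible pair, and when (2) finds it.

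## 3. Main Result

We first define the critical quantities and list the conditions used for recovery.

**Definition D.2.** Let
$$\mu_*=\frac1{\sqrt{1+\kappa}},\qquad p=\lceil1/\gamma_U\rceil,\qquad q=\lceil1/\gamma_V\rceil.$$
For $\mu>0$, let
$$\nu=\min\{\mu,1/\sqrt2\},\qquad s_{\rm cvx}=\frac{(1-\nu^2)^2}{\nu^2\gamma_V}.$$

**Assumption A.1.** We have $\mu<\mu_*$ and
$$\eta:=\min\{k\gamma_U,\ \sqrt{F_Us\gamma_U\gamma_V}\}<\tfrac{F_L}{8}(1-\mu/\mu_*)^2.$$

**Assumption A.2.** We have $\min\{\mu,\sqrt{s\gamma_V}\}+\varepsilon<1/\sqrt2$, where $\varepsilon=0$ if $d\gamma_U<F_L$, and $\varepsilon=\sqrt{2k\gamma_U/F_L}$ otherwise.

**Assumption A.3.** We have $\mu+\min\{2(k\gamma_U/F_L)^{1/2},\ 4(s\gamma_U\gamma_V/F_L)^{1/4}\}<\mu_*$.

**Theorem 1 (limits of every method).** *Let $r\ge1$, $\kappa\ge1$ and $\delta=(\kappa-1)/(\kappa+1)$. Suppose that one of the following holds:*

- *(a) $k\ge p$ and $s\ge pq$, with any $\mu\ge0$;*
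- *(b) $\mu>\mu_*$ and $k\gamma_U\ge\mu_*^2$;*
- *(c) $\mu>1/\sqrt2$ and $s\gamma_V\ge1/2$.*

*Then, in suitable dimensions, there are a square dictionary with frame bounds $1\pm\delta$ and two distinct admissible pairs of rank $r$ with the same $Y$. In (a) and (c) one can take $R=I$. If $\kappa>1$, one can instead take a fat dictionary with RIP constant $\delta$.*

**Theorem 2 (recovery).** *Let $Y=X_0+RA_0$ with $(X_0,A_0)$ admissible.*

- *For $d\le n$, suppose that A.1 or A.2 holds. Then no other admissible pair, of any rank, produces $Y$. Moreover, there is a feasible semidefinite program of size $(nm)^{O(1)}$, built from $Y$, $R$ and the parameters in D.1, every feasible point of which returns $A_0$.*
- *For $d>n$, suppose that A.3 holds. Then no other admissible pair produces $Y$.*

**Theorem 3 (limit of convex demixing).** *Let $\mu>0$.*

- *(a) Suppose that $d\le n$, $\beta:=F_L-d\gamma_U>0$, and*
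$$s<s_{\rm cvx}\Big(1+\tfrac2\nu\sqrt{\gamma_U/\beta}\Big)^{-2}.$$
*Then, for some $\lambda>0$ depending only on the parameters, every admissible pair is the unique solution of (2).*
- *(b) Suppose that $s\ge s_0:=\lceil s_{\rm cvx}+\nu^{-2}\rceil$ and $m\ge s_0+rq$. Let $R$ be any dictionary for which some $U\in\mathbb R^{n\times r}$ with orthonormal columns satisfies*
$$U'R_1=0,\qquad\max_i\|U'R_i\|^2<\gamma_U. \tag{5}$$
*Let $g:\mathbb R^{n\times m}\to\mathbb R$ be arbitrary, and let $f:\mathbb R^{d\times m}\to\mathbb R$ be even and convex. Then there is an admissible pair of rank $r$ that, for every $\lambda\ge0$, fails to be the unique minimizer of $g(X)+\lambda f(A)$ subject to (1).*

Condition (5) holds for every dictionary with $d\le n-r$. It also holds for $R=I$ when $n>r(p+1)$: take the columns of $U$ constant on disjoint sets of $p+1$ coordinates that avoid the first coordinate.

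For thin dictionaries, Theorems 1 and 2 give the following picture.

| Range of $\mu$ | Deciding quantity |
|---|---|
| $\mu<\mu_*$ | $\gamma_U\min\{k,\ s\gamma_V\}$ |
| $\mu_*<\mu<1/\sqrt2$ | $k\gamma_U$ |
| $\mu>1/\sqrt2$ | $\max\{k\gamma_U,\ s\gamma_V\}$ |

If the deciding quantity is below a constant $c(\mu,\kappa)>0$, the semidefinite program succeeds for every dictionary of ratio at most $\kappa$. If it is at least $4$, there is such a dictionary for which no method succeeds.

The hypotheses of [1, 2] include $\min(s,d)\gamma_U\le1/2$ and $s\gamma_V\le1/2$, which are the restrictions of the last row. However, their interval for $\lambda$ contains a positive number only if $\mu<1/(1+\sqrt{r\kappa})<\mu_*$. Their theorem therefore operates in the first row. There, with no column restriction, the true limit is $s\asymp1/(\gamma_U\gamma_V)$, that is, $nm/r^2$.

Theorem 3 shows how much of this gap a better analysis of (2) can close. As $\gamma_U\to0$ with $d$ and $F_L$ fixed, its two parts agree to within $\nu^{-2}+1$ entries. Because $g$ is arbitrary, the obstacle is the convexity of the penalty on $A$, and replacing the nuclear norm by the rank would not remove it.

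### 3.1 Proof of Theorem 1

The following construction is used both here and for Theorem 3.

**Lemma 4.** *Let $U$ satisfy (5). Let $v\in\mathbb R^m$ be a unit vector with $\|v\|_\infty^2\le\gamma_V$ and at least $(r-1)q$ zero entries. There is a matrix $X^{(0)}$ such that, for all sufficiently small $t\ge0$, the matrix $X^{(t)}=X^{(0)}+tR_1v'$ has rank $r$ and has the following property. The pair $(X^{(t)},e_1a')$ is admissible whenever $a$ is supported on a set $S\subseteq\operatorname{supp}v$ with $|S|\le s$ and $\|v_S\|<\mu$.*

*Proof.* Let $V$ have first column $v$. Let its other $r-1$ columns be unit vectors that are constant on disjoint $q$-sets outside $\operatorname{supp}v$. Put $X^{(0)}=UV'$, so that $X^{(t)}=(U+tR_1e_1')V'$.

The left factor has non-zero orthogonal columns. Hence $X^{(t)}$ has rank $r$ and row projector $VV'$, whose diagonal entries are at most $\gamma_V$. Its column projector $P^{(t)}$ tends to $UU'$ as $t\to0$. Thus the bound $\gamma_U$ holds for small $t$, and $\|P^{(t)}R_1\|\to0$.

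For a unit vector $h$ supported on $S$, (4) gives
$$\|\mathcal P_\Phi(R_1h')\|^2\le\|P^{(t)}R_1\|^2+\|v_S\|^2,$$
which is at most $\mu^2$ for small $t$. ∎

**Case (a).** We begin with rank one. Take $R=I_{2p}$, and let $J$ be the $p\times q$ matrix of ones. Set
$$X_0=A_1=\begin{pmatrix}J&0\\0&0\end{pmatrix},\qquad X_1=A_0=\begin{pmatrix}0&0\\0&J\end{pmatrix}.$$
The two pairs give the same $Y$. Both have $\mathcal P_\Phi(\Omega)=\{0\}$ and incoherences $1/p$ and $1/q$, so both are admissible.

**Case (b).** Again we begin with rank one. Let $\ell=\lceil\mu_*^2/\gamma_U\rceil\le k$. In $\mathbb R^{2\ell}$ put
$$a=\frac{(\mathbf 1,\mathbf 1)}{\sqrt{2\ell}},\qquad b=\frac{(\mathbf 1,-\mathbf 1)}{\sqrt{2\ell}},\qquad R=\big(I+\delta(bb'-aa')\big)^{1/2}.$$
This dictionary has unit columns and frame bounds $1\pm\delta$. Also $Ra=\sqrt{1-\delta}\,a$ and $\mu_*^2=(1-\delta)/2$. Therefore $\langle a,R_i\rangle^2=\mu_*^2/\ell\le\gamma_U$.

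If $h$ is supported on either half of the coordinates, then $|\langle a,h\rangle|=|\langle b,h\rangle|\le\|h\|/\sqrt2$. Consequently,
$$\|Rh\|=\|h\|,\qquad\langle a,Rh\rangle^2\le\mu_*^2\|Rh\|^2. \tag{6}$$

Let $v$ be a unit vector that is constant on $q$ coordinates, and let $e$ be a further coordinate vector. Split $a=a^++a^-$ into its two halves, and set
$$X_0=av',\quad A_0=\frac{t\,a^+e'}{\sqrt{1-\delta}},\qquad X_1=a(v+te)',\quad A_1=-\frac{t\,a^-e'}{\sqrt{1-\delta}}.$$
Then $X_0+RA_0=X_1+RA_1$. By (4) and (6), both pairs are admissible when $0<t^2\le\min\{\gamma_V,\ \mu^2-\mu_*^2\}$.

**Case (c).** Take $R=I$, or any dictionary satisfying (5). Let $v$ be a unit vector that is constant on $S\cup S'$, where $S$ and $S'$ are disjoint sets of size $\lceil1/(2\gamma_V)\rceil\le s$. Then $\|v_S\|=\|v_{S'}\|=1/\sqrt2<\mu$. By Lemma 4, for small $t>0$ the pairs
$$\big(X^{(0)},\ te_1(v_S)'\big)\quad\text{and}\quad\big(X^{(t)},\ -te_1(v_{S'})'\big)$$
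are admissible and have rank $r$. They give the same $Y$.

**Higher rank and fat dictionaries.** In (a) and (b), replace $(R,X,A)$ by $(R\oplus I_p,\ X\oplus J,\ A\oplus0)$, and do so $r-1$ times. Each step raises the rank by one and preserves admissibility and the frame bounds. Example (a) then has exactly $nm/(r+1)^2$ non-zeros.

To make a square dictionary fat, take its direct sum with $[\,I_N,\ N^{-1/2}\mathbf 1\,]$, and pad $X$ and $A$ with zero rows. The new block has RIP constant at most $\sqrt{2k/N}$, which is at most $\delta$ for large $N$. ∎

### 3.2 Proof of Theorem 2

**The program.** Introduce matrices of variables $A,W$ of size $d\times m$, and symmetric matrices of variables $P$ and $Q$ of sizes $n$ and $m$. Write
$$X=Y-RA,\qquad\bar P=I-P,\qquad\bar Q=I-Q,\qquad\mathcal P(Z)=Z-\bar PZ\bar Q.$$
Consider the following polynomial system.

- **S1.** $W\circ W=W$, $\ W\circ A=A$, $\ \sum_{i,j}W_{ij}\le s$, and $\sum_iW_{ij}\le k$ for all $j$.
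- **S2.** $P^2=P$, $\ Q^2=Q$, $\ \bar PX=0$, and $X\bar Q=0$.
- **S3.** $\|PR_i\|^2\le\gamma_U$ and $\|Qe_j\|^2\le\gamma_V$ for all $i,j$.
- **S4.** The quadratic form $K\mapsto\mu^2\|R(W\circ K)\|^2-\|\mathcal P(R(W\circ K))\|^2$ has matrix $B'B$, where $B$ is a $dm\times dm$ matrix of further variables.

Each inequality is turned into an equation by adding the square of a new variable. Every admissible decomposition of $Y$ solves the system, with $W$ the indicator of its support, $P=P_U$ and $Q=P_V$.

For an even constant $L$, the program asks for a linear functional $\mathbb E$ on polynomials of degree at most $L$ such that
$$\mathbb E1=1,\qquad\mathbb E[\phi^2]\ge0,\qquad\mathbb E[c\,\phi]=0.$$
Here $c=0$ ranges over the equations, and $\phi$ ranges over all polynomials for which the expression has degree at most $L$. This is a semidefinite feasibility problem of size $(nm)^{O(L)}$. Evaluation at the true solution is feasible. The output is $\mathbb E[A]$.

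**Rules of calculation.** Identities below hold modulo the equations. We write $\phi\preceq\psi$ if $\psi-\phi$ is a sum of squares modulo the equations. Such relations can be added, and those between sums of squares can be multiplied. For vectors and matrices with polynomial entries we use the following.

- Lagrange's identity gives $\langle x,y\rangle^2\preceq\|x\|^2\|y\|^2$, and hence $\|Mx\|^2\preceq\|M\|^2\|x\|^2$.
- We have $\|x-y\|^2\preceq2\|x\|^2+2\|y\|^2$.
- We have $\|Px\|^2+\|\bar Px\|^2=\|x\|^2$, and likewise for $Q$.
- In the thin case, (3) and $\|R'x\|^2\le F_U\|x\|^2$ hold with $\preceq$, because the differences are fixed positive semidefinite forms.

Summing over indices does not raise degrees, so all certificates below have degree bounded by an absolute constant. We take $L$ to exceed this constant. Each relation $\phi\preceq\psi$ that we use then gives $\mathbb E\phi\le\mathbb E\psi$.

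Give the subscript $0$ to the true solution, which consists of constants, and the subscript $1$ to the variables. Both satisfy S1–S4. Put
$$H=A_1-A_0,\qquad D=RH=X_0-X_1,\qquad T=\|D\|^2.$$
Split $H=H_0+H_1$, where $H_0=W_0\circ H$. The two parts have disjoint supports. Since $H_1=(\mathbf 1\mathbf 1'-W_0)\circ A_1$, we have $W_a\circ H_a=H_a$ for $a=0,1$.

**Lemma 5.** *For $a,b\in\{0,1\}$ and any polynomial matrix $K$ with $W_a\circ K=K$,*
$$\|\mathcal P_a(RK)\|^2\preceq\mu^2\|RK\|^2,\qquad\|P_bRK\|^2\preceq k\gamma_U\|K\|^2,\qquad\|KQ_a\|^2\preceq\min\{\mu^2,s\gamma_V\}\|K\|^2.$$

*Proof.* The first relation is S4.

Column $j$ of $P_bRK$ is $\sum_i\big((W_a)_{ij}P_bR_i\big)K_{ij}$. By S1 and S3, $\sum_i(W_a)_{ij}^2\|P_bR_i\|^2\preceq k\gamma_U$. This gives the second relation. The same argument applied to rows gives $\|KQ_a\|^2\preceq s\gamma_V\|K\|^2$.

Finally, let $h'$ be row $i$ of $K$. Since $\bar Q_aQ_a=0$, the first relation applied to $e_ih'$ gives
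$$\|Q_ah\|^2=\|\mathcal P_a(R_ih')Q_a\|^2\preceq\|\mathcal P_a(R_ih')\|^2\preceq\mu^2\|h\|^2.$$
Summing over $i$ finishes the proof. ∎

The parameter $\mu$ controls only the tangent part of $D$. The next lemma shows that the remaining part is too spread out to correlate with a sparse matrix, even when $X_0$ and $X_1$ are far apart.

**Lemma 6.** *Let $\{a,b\}=\{0,1\}$ and $Z_a=R'\bar P_aD\bar Q_a$. Then $D\bar Q_a=P_bD\bar Q_a$, and*
$$\|W_a\circ Z_a\|^2\preceq4k\gamma_UT,\qquad\sum_{i,j}(Z_a)_{ij}^4\preceq16F_U\gamma_U\gamma_VT^2.$$

*Proof.* By S2, $D\bar Q_a=\pm X_b\bar Q_a$ and $\bar P_aD=\pm\bar P_aX_b$. Hence $D\bar Q_a=P_bD\bar Q_a$ and $\bar P_aD=\bar P_aDQ_b$. Each entry $z_{ij}$ of $Z_a$ therefore has two expressions:
$$z_{ij}=\langle P_b\bar P_aR_i,\ D\bar Q_ae_j\rangle=\langle D'\bar P_aR_i,\ Q_b\bar Q_ae_j\rangle.$$
By S3,
$$\|P_b\bar P_aR_i\|^2\preceq2\|P_bR_i\|^2+2\|P_aR_i\|^2\preceq4\gamma_U,\qquad\|Q_b\bar Q_ae_j\|^2\preceq4\gamma_V. \tag{7}$$
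It follows that
$$z_{ij}^2\preceq4\gamma_U\|D\bar Q_ae_j\|^2,\qquad z_{ij}^2\preceq4\gamma_V\|D'\bar P_aR_i\|^2. \tag{8}$$
The first bound depends only on $j$, and the second only on $i$. Moreover,
$$\sum_j\|D\bar Q_ae_j\|^2\preceq T,\qquad\sum_i\|D'\bar P_aR_i\|^2=\|R'\bar P_aD\|^2\preceq F_UT.$$
For the bound on $W_a\circ Z_a$, multiply the first relation in (8) by $(W_a)_{ij}^2$ and sum, using S1. For the fourth-power bound, multiply the two relations in (8) and sum. ∎

Fix a feasible $\mathbb E$, and define
$$\langle M,N\rangle_T=\mathbb E[T\langle M,N\rangle].$$
Since $T$ is a sum of squares, this form is positive semidefinite. Its seminorm $\|\cdot\|_T$ thus obeys the Cauchy–Schwarz and triangle inequalities.

It suffices to prove $\|D\|_T=0$. Indeed, this says $\mathbb ET^2=0$, which gives $\mathbb ET=0$. By (3), $\mathbb E\|H\|^2=0$, and hence $\mathbb E[A_1]=A_0$. Uniqueness then follows by taking $\mathbb E$ to be evaluation at any admissible decomposition of $Y$.

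**Thin case under A.1.** By Cauchy–Schwarz and Lemma 6,
$$\|W_a\circ Z_a\|_T^2=\mathbb E\sum_{i,j}\big(T(W_a)_{ij}\big)z_{ij}^2\le\big(s\,\mathbb ET^2\big)^{1/2}\big(16F_U\gamma_U\gamma_V\,\mathbb ET^2\big)^{1/2}.$$
Together with the other bound of Lemma 6, this gives $\|W_a\circ Z_a\|_T\le2\sqrt\eta\,\|D\|_T$.

Next, $\|H_0-H_1\|^2=\|H\|^2$. As in Wielandt's inequality, the parallelogram law and (3) give
$$\big(\|RH_0\|_T+\|RH_1\|_T\big)^2\le\|D\|_T^2+\|R(H_0-H_1)\|_T^2\le(1+\kappa)\|D\|_T^2. \tag{9}$$
Also $\|H_0\|_T+\|H_1\|_T\le\sqrt2\,\|H\|_T\le\sqrt{2/F_L}\,\|D\|_T$.

The definition of $\mathcal P_a$ yields the identity
$$\|D\|^2=\sum_{a=0}^1\langle RH_a,D\rangle=\sum_{a=0}^1\Big(\langle\mathcal P_a(RH_a),D\rangle+\langle H_a,W_a\circ Z_a\rangle\Big). \tag{10}$$
Multiply by $T$, apply $\mathbb E$, and use Lemma 5 with the bounds above. The result is
$$\|D\|_T^2\le\Big(\mu/\mu_*+\sqrt{8\eta/F_L}\Big)\|D\|_T^2.$$
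Under A.1 the factor is less than one, so $\|D\|_T=0$.

**Thin case under A.2.** By (3) and Lemma 6,
$$\sqrt{F_L}\,\|H\bar Q_a\|_T\le\|D\bar Q_a\|_T=\|P_bRH\bar Q_a\|_T.$$
Since $\|P_bR\|^2\preceq d\gamma_U$, the right side is at most $\sqrt{d\gamma_U}\,\|H\bar Q_a\|_T$. By Lemma 5 it is also at most
$$\|P_bRH_0\|_T+\|P_bRH_1\|_T\le\sqrt{2k\gamma_U}\,\|H\|_T.$$
In both cases of A.2 we obtain $\|H\bar Q_a\|_T\le\varepsilon\|H\|_T$. The last relation of Lemma 5 now gives
$$\|H\|_T^2=\sum_{a=0}^1\Big(\langle H_aQ_a,H\rangle_T+\langle H_a,H\bar Q_a\rangle_T\Big)\le\sqrt2\,\big(\min\{\mu,\sqrt{s\gamma_V}\}+\varepsilon\big)\|H\|_T^2.$$
The factor is less than one, so $\|H\|_T=0$ and $\|D\|_T=0$.

**Fat case under A.3.** Suppose that two distinct admissible pairs produce $Y$, so that all quantities above are numbers. The columns of $H$ and of $H_0-H_1$ are $2k$-sparse. Hence $D\ne0$, and (9) holds with the ordinary norm. Relations (7) and (10), and the bound on $W_a\circ Z_a$ in Lemma 6, did not use (3). That bound gives
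$$|\langle H_a,Z_a\rangle|\le2(k\gamma_U/F_L)^{1/2}\|RH_a\|\,\|D\|.$$

For a second estimate, split $X_b=X^>+X^\le$ according to whether the singular values exceed a level $\tau>0$. Since $X^>=X_b(X^>)^\dagger X_b$,
$$\|\bar P_aX^>\bar Q_a\|\le\|\bar P_aX_b\|\,\|X_b\bar Q_a\|/\tau\le\|D\|^2/\tau.$$
Since $X^\le=P_bX^\le Q_b$, (7) shows that the entries of $R'\bar P_aX^\le\bar Q_a$ are at most $4\tau\sqrt{\gamma_U\gamma_V}$ in magnitude. We also have $Z_a=\pm R'\bar P_aX_b\bar Q_a$ and $\|H_a\|_1\le\sqrt{s/F_L}\,\|RH_a\|$. Therefore
$$|\langle H_a,Z_a\rangle|\le\|RH_a\|\min_{\tau>0}\Big(\frac{\|D\|^2}{\tau}+4\tau\sqrt{\frac{s\gamma_U\gamma_V}{F_L}}\Big)=4\Big(\frac{s\gamma_U\gamma_V}{F_L}\Big)^{1/4}\|RH_a\|\,\|D\|.$$
Insert the smaller estimate into (10), and apply (9) and A.3. This gives $\|D\|^2<\|D\|^2$, a contradiction. ∎

### 3.3 Proof of Theorem 3

**Part (a).** We use a null space argument. Consider a competitor $(X_0-RH,\ A_0+H)$ with $H\ne0$, and let $N=(I-P_U)RH(I-P_V)$. Since $\|(I-P_U)Rx\|^2\ge\beta\|x\|^2$ for all $x$,
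$$\|N\|_*\ge\|N\|\ge\sqrt\beta\,\|H(I-P_V)\|.$$

Let $h'$ be a row of $H$, let $S$ be the support of the same row of $A_0$, and let $V_S$ consist of the rows of $V$ indexed by $S$. By Lemma 5, the spectral norm of $V_S$ is at most $\min\{\mu,\sqrt{s\gamma_V}\}$. This is at most $\nu$, because $s\gamma_V<1/2$ when $\mu>1/\sqrt2$. From
$$h_S=V_SV_S'h_S+V_SV_{S^c}'h_{S^c}+\big((I-P_V)h\big)_S$$
we obtain
$$(1-\nu^2)\|h_S\|\le\nu\sqrt{\gamma_V}\,\|h_{S^c}\|_1+\|(I-P_V)h\|.$$
Multiply by $\sqrt{|S|}$ and sum over the rows, using Cauchy–Schwarz on the last term. This gives
$$\|H_\Omega\|_1\le\rho\|H_{\Omega^c}\|_1+\sigma\|N\|_*,\qquad\rho=\frac{\nu\sqrt{s\gamma_V}}{1-\nu^2},\quad\sigma=\frac{\sqrt{s/\beta}}{1-\nu^2}. \tag{11}$$

Let $\xi=\sqrt{\gamma_U\gamma_V}$, so that $\|R'UV'\|_\infty\le\xi$. The hypothesis on $s$ says exactly that $\rho+2\xi\sigma<1$. We can therefore choose $\lambda>0$ with
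$$\frac{2\xi}{1-\rho}<\lambda+\xi<\frac1\sigma.$$
The subgradient inequality for the nuclear norm gives $\|X_0-RH\|_*\ge\|X_0\|_*-\langle UV',RH\rangle+\|N\|_*$. The objective thus increases by at least
$$\|N\|_*-\xi\|H\|_1+\lambda\big(\|H_{\Omega^c}\|_1-\|H_\Omega\|_1\big).$$
By (11), this is at least
$$\big(1-(\lambda+\xi)\sigma\big)\|N\|_*+\big((\lambda+\xi)(1-\rho)-2\xi\big)\|H_{\Omega^c}\|_1.$$
Both coefficients are positive. If both norms vanished, (11) would force $H=0$. Hence the increase is strict.

**Part (b).** Let $\ell=\lfloor(1-\nu^2)/\gamma_V\rfloor+1$. Then $\ell\le q$ and $s_0>\ell(1-\nu^2)/\nu^2\ge\ell$. The strict inequalities
$$\frac{1-\theta^2}{\ell}<\gamma_V,\qquad\frac{\theta^2}{s_0}<\gamma_V,\qquad(1-\theta^2)\ell<\theta^2s_0 \tag{12}$$
therefore hold at $\theta=\nu$. Fix $\theta\in(0,\nu)$ for which they still hold.

Consider the polytope
$$\mathcal K=\{x\in\mathbb R^m:\ \|x\|_\infty\le1,\ \|x\|_1\le s_0\}.$$
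Its vertices are the vectors in $\{0,\pm1\}^m$ with exactly $s_0$ non-zeros. The convex function $x\mapsto f(e_1x')$ attains its maximum over $\mathcal K$ at some vertex $a$. Let $S$ be the support of $a$.

Define a unit vector $v$ to equal $\theta a/\sqrt{s_0}$ on $S$, to equal $\sqrt{(1-\theta^2)/\ell}$ on $\ell$ further coordinates, and to vanish elsewhere. By (12) and $m\ge s_0+rq$, Lemma 4 applies to $v$ and $S$.

For small $t>0$ we have $\|a-tv\|_\infty\le1$, and (12) gives
$$\|a-tv\|_1=s_0-t\theta\sqrt{s_0}+t\sqrt{(1-\theta^2)\ell}<s_0.$$
Thus $a-tv\in\mathcal K$, and so $f(e_1(a-tv)')\le f(e_1a')$. There are now two cases.

- If $g(X^{(t)})\le g(X^{(0)})$, take the admissible pair $(X^{(0)},e_1a')$ and the competitor $(X^{(t)},e_1(a-tv)')$.
- Otherwise, take the admissible pair $(X^{(t)},-e_1a')$ and the competitor $(X^{(0)},-e_1(a-tv)')$.

In both cases the competitor is a different decomposition of the same $Y$. It has no larger value of $g$ and, since $f$ is even, no larger value of $f$. ∎

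## 4. Numerical Illustration

The numbers here are evaluations of the theorems rather than simulations. Fix a thin dictionary with $d\le n-r$, let $\gamma_U\to0$, and take $m$ large enough for the constructions. The table lists the tolerable global sparsity in units of $1/\gamma_V$. The middle row is exact to within $\nu^{-2}+1$ entries.

| | $\mu=0.1$ | $\mu=0.25$ | $\mu=0.5$ | $\mu=0.8$ |
|---|---|---|---|---|
| Cap $(1-\mu)^2/2$ of [1, 2] | 0.405 | 0.281 | 0.125 | 0.02 |
| Convex demixing (Theorem 3) | 98.01 | 14.06 | 2.25 | 0.5 |
| Best possible (A.2 and Case (c)) | no limit | no limit | no limit | 0.5 |

The separation also occurs in ordinary Robust PCA. Take $R=I$, $\mu=1/2$, $k=1$ and $\gamma_U=1/50$. Then A.2 holds for every $s$, so the semidefinite program recovers every admissible pair. By Theorem 3(b), principal component pursuit fails, for all $\lambda$, on an admissible pair with $\lceil9/(4\gamma_V)\rceil+4$ errors.

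## 5. Conclusions

For $\mu\le1/\sqrt2$ and small $\gamma_U$, the global sparsity bound of [1] for thin dictionaries can be multiplied by $2(1+\mu)^2/\mu^2$, and convex demixing can go no further. The model itself tolerates order $nm/r^2$ non-zeros below the critical value $\mu_*=1/\sqrt{1+\kappa}$. A restriction on $k\gamma_U$ becomes necessary above $\mu_*$, and a restriction on $s\gamma_V$ only above $1/\sqrt2$.

Several questions remain. We have not determined the behavior at the two critical values, or the best constants near them. For fat dictionaries, Theorem 2 gives uniqueness but no algorithm. The semidefinite program is analyzed in exact arithmetic and is too large for practical use, so a fast and noise-stable method with the same guarantees would be valuable.
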